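\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{asm}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\def\A{{\bf A}}\def\B{{\bf B}}\def\bC{{\bf C}}\def\E{{\bf E}}
\def\bH{{\bf H}}\def\I{{\bf I}}\def\M{{\bf M}}\def\Q{{\bf Q}}
\def\U{{\bf U}}\def\V{{\bf V}}\def\X{{\bf X}}
\def\bSigma{{\bf \Sigma}}\def\hB{\widehat{\bf B}}
\def\ba{{\bf a}}\def\bb{{\bf b}}\def\e{{\bf e}}\def\g{{\bf g}}
\def\bu{{\bf u}}\def\w{{\bf w}}\def\x{{\bf x}}\def\y{{\bf y}}\def\z{{\bf z}}
\def\bz{{\bf 0}}\def\BR{{\mathbb R}}\def\fK{{\mathcal K}}\def\fO{{\mathcal O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Simpler Analysis of Robust Frequent Directions\\ and Its Online Newton Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

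\begin{document}
\maketitle

\begin{abstract}
Robust frequent directions (RFD) approximates a streaming covariance matrix by a low-rank matrix plus a multiple of the identity.
Its two main guarantees, due to \citet{luo2019robust}, are a spectral error bound and a regret bound for the associated online Newton step.
We derive both from one identity, without invoking any earlier result on sketching or online learning.
The main simplification concerns the regret.
On the $m$-dimensional subspace that holds the current sketch, the error of an RFD step is a scalar, so the classical argument for the unsketched Newton step applies with one extra term.
This shorter proof also removes the ambient dimension from the bound.
We make explicit a distance condition that the original proof uses, and show that the bound is false without it.
\end{abstract}

\section{Introduction}

Matrix sketching lets a second order method keep curvature information without storing a $d\times d$ matrix.
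Frequent directions (FD) \citep{liberty2013simple,ghashami2014relative,ghashami2016frequent} is a deterministic sketch that keeps $m$ rows and repeatedly shrinks their singular values.
\citet{luo2016efficient} used it to speed up the online Newton step of \citet{hazan2007logarithmic}.
\citet{luo2019robust} then introduced robust frequent directions (RFD), which returns half of each shrinkage as a multiple of the identity.
Variants that return the whole shrinkage have been applied to linear bandits \citep{chen2020efficient} and adaptive gradient methods \citep{feinberg2023sketchy,yang2026efficient}.

This paper concerns the two main guarantees of \citet{luo2019robust}.
Their Theorem~3 says that RFD halves the error bound of FD.
Their Theorem~5 bounds the regret of the sketched online Newton step based on RFD (RFD-SON).

The only proof of the regret bound that we know is the original one.
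It starts from a regret decomposition of \citet{luo2016efficient} and works in $\BR^d$, where the error of an RFD step is indefinite.
It therefore separates the error into positive and negative parts, discards one of them, and later splits the spectrum of a $d\times d$ matrix.
The split leaves a term proportional to $d-m$.
We observe that the new gradient, the old sketch and the new sketch lie in one $m$-dimensional subspace, on which the error is a multiple of the identity.
Working there makes these three steps unnecessary, and the $d-m$ term never appears.

For the error bound, the shortest route that we know is the proof for FD by \citet{liberty2022even}, followed by a shift of the spectrum.
That proof compares the norm of each one-step error with the trace of its compression to a subspace of codimension $k$.
We avoid this compression inequality by reading the diagonal of the total error once.
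The gain here is modest: Liberty's proof is already short, and our argument is a condensed form of the trace count of \citet{ghashami2014relative}.

Several other ingredients are also borrowed.
The projection inequality and the log-determinant potential come from \citet{hazan2007logarithmic}, and the weights $\mu_t+\eta_t$ come from \citet{luo2016efficient}.
Potential bounds with $m$ in place of $d$ are known for FD with a constant regularizer \citep{luo2016efficient,kuzborskij2019efficient}, and the bandit bound of \citet{chen2020efficient} similarly has a factor $\sqrt{mT}$ in place of $\sqrt{dT}$.
Our contribution is the short derivation for RFD in Lemma~\ref{lem:potential}.

Sections~\ref{sec:notation} and~\ref{sec:ons} fix the notation and the learning model.
Section~\ref{sec:rfd} states the results on matrix approximation, Section~\ref{sec:son} states those on regret, and Section~\ref{sec:concl} concludes.
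The appendices contain the proofs and the counterexample.

\section{Notation and Preliminaries}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms.
For $\bH\succeq\bz$, put $\|\x\|_\bH^2=\x^\top\bH\x$.
The input matrix $\A\in\BR^{T\times d}$ has rows $\ba_1^\top,\dots,\ba_T^\top$, and $\lambda_1\geq\dots\geq\lambda_d$ are the eigenvalues of $\A^\top\A$.
The rank-$k$ truncation $[\A]_k$ of its singular value decomposition (SVD) satisfies $\|\A-[\A]_k\|_F^2=\sum_{i>k}\lambda_i$.

\subsection{Frequent Directions}

Let $1\leq m\leq d$. (For $m>d$ nothing is ever shrunk and the sketch is exact.)
FD maintains a matrix $\B_t\in\BR^{m\times d}$ with zero last row, starting from $\B_0=\bz$.
In round $t$ it forms $\hB_t$ by writing $\ba_t^\top$ into the last row of $\B_{t-1}$, and computes
\begin{align*}
\hB_t=\U_t\bSigma_t\V_t^\top,\qquad
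\delta_t=(\bSigma_t)_{mm}^2,\qquad
\B_t=(\bSigma_t^2-\delta_t\I_m)^{1/2}\V_t^\top .
\end{align*}
In this SVD the singular values are in decreasing order and zeros are kept, so $\V_t\in\BR^{d\times m}$ always has $m$ orthonormal columns.\footnote{\citet{luo2019robust} omit the zero row and store the first $m-1$ rows directly. Since $\delta_t=0$ for $t<m$, the matrices $\B_t^\top\B_t$ are the same. Our $\delta_t$ is their $(\sigma_m^{(t-1)})^2$.}
The identity behind all our proofs is
\begin{align}
\B_{t-1}^\top\B_{t-1}+\ba_t\ba_t^\top=\B_t^\top\B_t+\delta_t\V_t\V_t^\top. \label{eq:step}
\end{align}
It holds because both sides equal $\V_t\bSigma_t^2\V_t^\top$.

\section{Online Newton Methods}\label{sec:ons}

In round $t=1,\dots,T$ the learner sees $\x_t\in\BR^d$, picks $\w_t$ from a closed convex set $\fK_t$, and pays $f_t(\w_t)$.
Here $f_t(\w)=\ell_t(\w^\top\x_t)$ with $\ell_t$ convex and differentiable.
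The regret against $\w\in\fK=\bigcap_{t=1}^T\fK_t$ is
\begin{align*}
R_T(\w)=\sum_{t=1}^T\big(f_t(\w_t)-f_t(\w)\big).
\end{align*}
We state the assumptions of \citet{luo2016efficient,luo2019robust} in the form in which their proofs use them.\footnote{The bound on the predictions is the definition of $\fK_t$ in \citet{luo2016efficient}. Both papers state the curvature condition on $\fK$ and apply it at $\w_t\in\fK_t$. The condition $\mu_t\leq0$ in \citet{luo2019robust} is evidently meant to be $\mu_t\geq0$; our proof uses neither sign.}

\begin{asm}\label{asm:bound}
We have $|\bu^\top\x_t|\leq C$ for all $\bu\in\fK_t$, and $|\ell_t'|\leq L$ on $[-C,C]$.
\end{asm}

\begin{asm}\label{asm:curv}
Each round has a number $\mu_t$ for which all $\bu,\w\in\fK_t$ satisfy
\begin{align*}
f_t(\bu)-f_t(\w)\leq\nabla f_t(\bu)^\top(\bu-\w)-\frac{\mu_t}{2}\big(\nabla f_t(\bu)^\top(\bu-\w)\big)^2 .
\end{align*}
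\end{asm}

Fix $\eta_1\geq\dots\geq\eta_T\geq0$ such that $\gamma=\min_t\mu_t+\eta_T$ is positive.
The online Newton step preconditions the gradient $\g_t=\nabla f_t(\w_t)$ by $\alpha_0\I_d+\sum_{s\leq t}\ba_s\ba_s^\top$, where $\ba_s=\sqrt{\mu_s+\eta_s}\,\g_s$.
Its sketched versions replace this matrix by an approximation that fits in $\fO(md)$ space.

\section{Robust Frequent Directions}\label{sec:rfd}

\subsection{The Algorithm}

RFD runs FD and tracks one more scalar. Given $\alpha_0\geq0$, it sets
\begin{align*}
\alpha_t=\alpha_{t-1}+\frac{\delta_t}{2},\qquad \bH_t=\B_t^\top\B_t+\alpha_t\I_d .
\end{align*}
In these terms, identity (\ref{eq:step}) becomes
\begin{align}
\bH_{t-1}+\ba_t\ba_t^\top=\bH_t+\frac{\delta_t}{2}\Q_t,\qquad\text{where }\Q_t=2\V_t\V_t^\top-\I_d. \label{eq:reflect}
\end{align}
The matrix $\Q_t$ is a reflection. It acts as $+1$ on the column space of $\V_t$ and as $-1$ on the orthogonal complement.

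\subsection{Theoretical Analysis}

We begin with the error bound.

\begin{thm}[Theorem 3 of \citealp{luo2019robust}]\label{thm:error}
Run RFD with $\alpha_0=0$, and let $\B=\B_T$ and $\alpha=\alpha_T$. Every integer $0\leq k<m$ satisfies
\begin{align*}
\big\|\A^\top\A-(\B^\top\B+\alpha\I_d)\big\|_2\leq\alpha\leq\frac{\|\A-[\A]_k\|_F^2}{2(m-k)} .
\end{align*}
\end{thm}

The proof in Appendix~\ref{app:error} also covers the accelerated algorithm with doubled space.

The next theorem explains why exactly half of the shrinkage is returned.
Its original proof goes through majorization of singular values and unitarily invariant norms.
Appendix~\ref{app:opt} uses two test vectors instead. No later result depends on it.

\begin{thm}[Theorem 2 of \citealp{luo2019robust}]\label{thm:opt}
Let $m<d$. Among the matrices $\bC^\top\bC+\beta\I_d$ with $\bC\in\BR^{(m-1)\times d}$ and $\beta\in\BR$, none is closer than $\bH_t$ to $\bH_{t-1}+\ba_t\ba_t^\top$ in spectral norm.
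\end{thm}

\section{The Online Newton Step by RFD}\label{sec:son}

Algorithm~\ref{alg:son} recalls RFD-SON. We put $\fK_{T+1}=\fK_T$ so that its last update is defined.

\begin{algorithm}[ht]
\caption{RFD-SON \citep{luo2019robust}}\label{alg:son}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\alpha_0\geq0$ and $m<d$. Let $\w_1$ be the point of $\fK_1$ nearest to the origin.
\FOR{$t=1,\dots,T$}
\STATE Play $\w_t$ and compute $\g_t=\nabla f_t(\w_t)$
\STATE Feed $\ba_t=\sqrt{\mu_t+\eta_t}\,\g_t$ to RFD and obtain $\bH_t$
\STATE Choose $\w_{t+1}\in\argmin_{\bu\in\fK_{t+1}}\|\bu-(\w_t-\bH_t^\dag\g_t)\|_{\bH_t}$, where $\dag$ is the pseudoinverse
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:regret}
Suppose that Assumptions~\ref{asm:bound} and~\ref{asm:curv} hold and $\alpha_0>0$.
Let $\w\in\fK$ and $D=\max_{t\leq T}\|\w_t-\w\|$. Then Algorithm~\ref{alg:son} satisfies
\begin{align}
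R_T(\w)\leq\frac{\alpha_0}{2}\|\w\|^2+2(CL)^2\sum_{t=1}^T\eta_t
+\frac{m}{2\gamma}\ln\Big(\frac{\|\B_T\|_F^2}{m\alpha_0}+\frac{\alpha_T}{\alpha_0}\Big)+\Omega, \label{eq:regret}
\end{align}
where
\begin{align*}
\Omega=\frac{m}{4\gamma}\sum_{t=1}^T\frac{\delta_t}{\alpha_t}+\frac{D^2}{4}\sum_{t=1}^T\delta_t .
\end{align*}
\end{thm}

The proof is in Appendix~\ref{app:regret}.
Theorem~5 of \citet{luo2019robust} is inequality (\ref{eq:regret}) with $\Omega$ replaced by
\begin{align*}
\Omega_{\rm RFD}=\frac{d-m}{2\gamma}\ln\frac{\alpha_T}{\alpha_0}
+\frac{m}{4\gamma}\sum_{t=1}^T\frac{\delta_{t+1}}{\alpha_t}+C^2\sum_{t=1}^T\delta_t .
\end{align*}
Their proof uses $D\leq2C$ in the last step of its estimate of $R_D$, although the statement does not list this condition.
Appendix~\ref{app:example} shows that the statement is false without a bound on $D$.

When $D\leq 2C$ we have $\Omega\leq\Omega_{\rm RFD}$, so Theorem~\ref{thm:regret} gives their theorem with all its constants.
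Indeed, for $m\geq2$ we have $\delta_1=0$ and $\delta_{t+1}/\alpha_{t+1}\leq\delta_{t+1}/\alpha_t$, so the whole $d-m$ term is saved.
For $m=1$, that term absorbs the one remaining summand, because $\delta_1/\alpha_1=2(1-\alpha_0/\alpha_1)\leq2\ln(\alpha_T/\alpha_0)$.

The sketch can be eliminated from the right-hand side of (\ref{eq:regret}).
The same argument also handles the hyperparameter-free choice $\alpha_0=0$.

\begin{cor}\label{cor:regret}
Suppose that Assumptions~\ref{asm:bound} and~\ref{asm:curv} hold. With $\w$ and $D$ as above and $0\leq k<m$,
\begin{align*}
R_T(\w)\leq\frac{\alpha_0}{2}\|\w\|^2+2(CL)^2\sum_{t=1}^T\eta_t+\frac{m}{\gamma}\Lambda+\frac{D^2\|\A-[\A]_k\|_F^2}{4(m-k)}
\end{align*}
holds in each of the following cases.
\begin{enumerate}
\item $\alpha_0>0$ and $\Lambda=\ln\big(1+\|\A\|_F^2/(2m\alpha_0)\big)$.
\item $\alpha_0=0$, the sets $\fK_t$ are compact, and $\Lambda=2\ln\big(1+\|\A\|_F^2/(2m\rho)\big)$, where $\rho>0$ is a lower bound on the nonzero eigenvalues of $\bH_1,\dots,\bH_T$.
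\end{enumerate}
\end{cor}

\citet{luo2019robust} treat $\alpha_0=0$ in their Theorems~6 and~7 by dividing the run into two phases.
The second case needs no such division. It is a bound of a different form, and we do not claim that it implies those two statements.

\section{Conclusions}\label{sec:concl}

We have obtained the main guarantees of RFD from identity (\ref{eq:step}).
Summing it and reading the diagonal gives the error bound.
Restricting it to the subspace of the current sketch gives the regret bound, now free of the ambient dimension.

\appendix

\section{The Proof of Theorem \ref{thm:error}}\label{app:error}

\begin{proof}
Summing (\ref{eq:step}) gives $\E:=\A^\top\A-\B^\top\B=\sum_t\delta_t\V_t\V_t^\top$, where $\sum_t\delta_t=2\alpha$.
Each $\V_t\V_t^\top$ is an orthogonal projection of rank $m$, so $\tr\E=2m\alpha$ and $\bz\preceq\E\preceq2\alpha\I_d$.
The latter says that $\|\E-\alpha\I_d\|_2\leq\alpha$.
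In an orthonormal eigenbasis of $\A^\top\A$ we have $E_{ii}\leq2\alpha$, and also $E_{ii}\leq\lambda_i$ because $\B^\top\B\succeq\bz$. Hence
\begin{align*}
2m\alpha=\sum_{i=1}^dE_{ii}\leq2k\alpha+\sum_{i>k}\lambda_i ,
\end{align*}
which is the second inequality of the theorem.
\end{proof}

With doubled space, a shrinking step removes a matrix with eigenvalues $\min\{\sigma_i^2,\sigma_m^2\}$, where the $\sigma_i$ are the singular values of the buffer.
Then $\bz\preceq\E\preceq2\alpha\I_d$ and $\tr\E\geq2m\alpha$, and the same proof applies.

\section{The Proof of Theorem \ref{thm:opt}}\label{app:opt}

We add a second test vector to the usual kernel argument for the Eckart--Young theorem.

\begin{proof}
By (\ref{eq:reflect}), the error of $\bH_t$ has norm $\delta_t/2$.
The error of a competitor is $\M=\hB_t^\top\hB_t-\bC^\top\bC+(\alpha_{t-1}-\beta)\I_d$.
The column space of $\V_t$ has dimension $m$, so it contains a unit vector $\x$ with $\bC\x=\bz$.
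Since $m<d$, there is a unit vector $\y$ with $\hB_t\y=\bz$. Thus
\[
2\|\M\|_2\geq\x^\top\M\x-\y^\top\M\y=\|\hB_t\x\|^2+\|\bC\y\|^2\geq\delta_t. \qedhere
\]
\end{proof}

\section{The Proof of Theorem \ref{thm:regret}}\label{app:regret}

We use the $m\times m$ potential $\Phi_t=\ln\det(\B_t\B_t^\top+\alpha_t\I_m)$.

\begin{lem}\label{lem:potential}
For any input rows and any $\alpha_0>0$, RFD satisfies
\begin{align*}
\ba_t^\top\bH_t^{-1}\ba_t\leq\Phi_t-\Phi_{t-1}+\frac{m\delta_t}{2\alpha_t}.
\end{align*}
\end{lem}

\begin{proof}
Fix $t$ and write $\V=\V_t$. Its column space contains $\ba_t$ and the rows of both $\B_{t-1}$ and $\B_t$.
Write $\ba_t=\V\bb$, and for $s\in\{t-1,t\}$ let
\begin{align*}
\X_s=\V^\top\bH_s\V=(\B_s\V)^\top(\B_s\V)+\alpha_s\I_m .
\end{align*}
The matrix $\B_s\V$ is square and $(\B_s\V)(\B_s\V)^\top=\B_s\B_s^\top$, so $\ln\det\X_s=\Phi_s$.
Since $\V^\top\Q_t\V=\I_m$, identity (\ref{eq:reflect}) gives $\bb\bb^\top=\X_t-\X_{t-1}+\frac{\delta_t}{2}\I_m$. Therefore
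\begin{align*}
\ba_t^\top\bH_t^{-1}\ba_t=\bb^\top\X_t^{-1}\bb
=\tr(\I_m-\X_t^{-1}\X_{t-1})+\frac{\delta_t}{2}\tr(\X_t^{-1})
\leq\ln\frac{\det\X_t}{\det\X_{t-1}}+\frac{m\delta_t}{2\alpha_t}.
\end{align*}
The first equality uses $\bH_t\V=\V\X_t$.
The inequality uses $\X_t\succeq\alpha_t\I_m$ and applies $1-x\leq-\ln x$ to the eigenvalues of $\X_t^{-1}\X_{t-1}$, which are positive because both factors are positive definite.
\end{proof}

We have $\Phi_0=m\ln\alpha_0$, and $\Phi_T\leq m\ln(\|\B_T\|_F^2/m+\alpha_T)$ by the AM--GM inequality. Summing the lemma thus yields
\begin{align}
\sum_{t=1}^T\ba_t^\top\bH_t^{-1}\ba_t\leq m\ln\Big(\frac{\|\B_T\|_F^2}{m\alpha_0}+\frac{\alpha_T}{\alpha_0}\Big)+\frac m2\sum_{t=1}^T\frac{\delta_t}{\alpha_t}. \label{eq:sum}
\end{align}
What remains is the standard calculation for the online Newton step.

\begin{proof}[Proof of Theorem \ref{thm:regret}]
Let $\z_t=\w_t-\w$ and $r_t=\g_t^\top\z_t$. Then
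\begin{align*}
2\big(f_t(\w_t)-f_t(\w)\big)&\leq2r_t-\mu_tr_t^2,\\
\|\z_{t+1}\|_{\bH_t}^2&\leq\|\z_t\|_{\bH_t}^2-2r_t+\g_t^\top\bH_t^{-1}\g_t,\\
\|\z_t\|_{\bH_t}^2&\leq\|\z_t\|_{\bH_{t-1}}^2+(\mu_t+\eta_t)r_t^2+\tfrac12D^2\delta_t .
\end{align*}
The first line is Assumption~\ref{asm:curv}.
The right-hand side of the second equals $\|\w_t-\bH_t^{-1}\g_t-\w\|_{\bH_t}^2$, and projecting onto $\fK_{t+1}$ does not increase the distance to $\w\in\fK_{t+1}$.
The third follows from (\ref{eq:reflect}) and $\Q_t\succeq-\I_d$.

Add the three lines and sum over $t$, so that the weighted norms telescope.
We have $|r_t|\leq2CL$ by Assumption~\ref{asm:bound}, $\|\z_1\|\leq\|\w\|$ by the choice of $\w_1$, and $\mu_t+\eta_t\geq\gamma$. Hence
\begin{align}
2R_T(\w)\leq\alpha_0\|\w\|^2+4(CL)^2\sum_{t=1}^T\eta_t+\frac{D^2}{2}\sum_{t=1}^T\delta_t+\frac1\gamma\sum_{t=1}^T\ba_t^\top\bH_t^{-1}\ba_t. \label{eq:ons}
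\end{align}
Substituting (\ref{eq:sum}) gives (\ref{eq:regret}).
\end{proof}

\section{The Proof of Corollary \ref{cor:regret}}

\begin{proof}
For given rows $\ba_t$, neither $\B_t$ nor $\delta_t$ depends on $\alpha_0$.
Theorem~\ref{thm:error} therefore gives $\sum_t\delta_t\leq\|\A-[\A]_k\|_F^2/(m-k)$ in both cases.

Let $\alpha_0>0$. Denote the argument of the logarithm in (\ref{eq:sum}) by $p$, and let $q=\alpha_T/\alpha_0$.
Then $\sum_t\delta_t/(2\alpha_t)=\sum_t(1-\alpha_{t-1}/\alpha_t)\leq\ln q$.
Summing the traces in (\ref{eq:step}) gives $\|\A\|_F^2=\|\B_T\|_F^2+2m(\alpha_T-\alpha_0)$, and so
\begin{align}
\sum_{t=1}^T\ba_t^\top\bH_t^{-1}\ba_t\leq m\ln(pq)\leq2m\ln\frac{p+q}{2}=2m\ln\Big(1+\frac{\|\A\|_F^2}{2m\alpha_0}\Big). \label{eq:clean}
\end{align}
Together with (\ref{eq:ons}), this proves the first case.

Let $\alpha_0=0$. The vector $\ba_t$ lies in the range of $\bH_t$, because either $\alpha_t>0$, or $\delta_t=0$ and $\bH_t\succeq\ba_t\ba_t^\top$.
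Thus $\bH_t\bH_t^\dag\g_t=\g_t$.
The projection in Algorithm~\ref{alg:son} exists by compactness, and the projection inequality follows from first-order optimality for a seminorm just as for a norm.
Hence (\ref{eq:ons}) holds with $\bH_t^\dag$ in place of $\bH_t^{-1}$.
Since $1/\lambda\leq2/(\lambda+\rho)$ for $\lambda\geq\rho$, we have
$\ba_t^\top\bH_t^\dag\ba_t\leq2\ba_t^\top(\bH_t+\rho\I_d)^{-1}\ba_t$.
The matrices $\bH_t+\rho\I_d$ are those produced by RFD on the same rows with initial value $\rho$.
Applying (\ref{eq:clean}) to them proves the second case.
\end{proof}

\section{The Necessity of a Distance Bound}\label{app:example}

We give instances with compact $\fK_t$ that satisfy both assumptions and have linear regret, although the right-hand side of (\ref{eq:regret}) with $\Omega_{\rm RFD}$ in place of $\Omega$ is $\fO(\ln T)$.

For a positive integer $N$, take $d=3$, $m=2$, $T=65N$, $\epsilon=1/T$, $\alpha_0=\epsilon^2$ and $\eta_t=1/t$.
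Let $\ell_t(z)=(z-1)^2$, $\fK_t=\{c\,\e_3:|c|\leq T\}$ and $\w=T\e_3$, where $\e_1,\e_2,\e_3$ are the coordinate vectors.
The examples alternate between $\epsilon\e_1$ and $\epsilon\e_2$ for $64N$ rounds, and equal $\epsilon\e_3$ afterwards.
(One further such round defines the number $\delta_{T+1}$ in $\Omega_{\rm RFD}$.)
The assumptions hold with $C=1$, $L=4$ and $\mu_t=1/8$.

We first bound the regret from below.
The matrix $\B_t^\top\B_t$ results from applying $\lambda\mapsto\max\{\lambda-\delta_t,0\}$ to $\B_{t-1}^\top\B_{t-1}+\ba_t\ba_t^\top$.
By induction every $\bH_t$ is diagonal, so the projection zeroes the first two coordinates and clips the third.
Hence $\w_t=\bz$ for $t\leq64N+1$.
The first $64N$ rounds contribute no regret, and each has $\|\ba_t\|^2\geq\epsilon^2/2$.
As $\B_{64N}$ has rank at most one, it annihilates a unit vector $\y$ in the span of $\e_1$ and $\e_2$. Summing (\ref{eq:step}) gives
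\begin{align*}
\sum_{t\leq64N}\delta_t\geq\sum_{t\leq64N}(\ba_t^\top\y)^2\geq16N\epsilon^2 .
\end{align*}
In each later round $\alpha_t\geq8N\epsilon^2$ and $\|\g_t\|\leq4\epsilon$, so the prediction $\epsilon\e_3^\top\w_t$ moves by at most $1/(2N)$.
It therefore stays below $1/2$ during the last $N$ rounds, in which $\w$ has zero loss.
Thus $R_T(\w)\geq N/4=T/260$.

We now evaluate the claimed upper bound.
The smallest singular value of $\hB_t$ is at most the norm of its last row, so $\delta_t\leq\|\ba_t\|^2\leq18\alpha_0$.
It follows that $\alpha_{T+1}/\alpha_0$ and $\|\B_T\|_F^2/\alpha_0$ are $\fO(T)$, and that $\alpha_{t+1}\leq10\alpha_t$. Consequently
\begin{align*}
\sum_{t=1}^T\frac{\delta_{t+1}}{\alpha_t}\leq10\sum_{t=1}^T\frac{\delta_{t+1}}{\alpha_{t+1}}\leq20\ln\frac{\alpha_{T+1}}{\alpha_0}=\fO(\ln T).
\end{align*}
Finally, $\alpha_0\|\w\|^2=1$, $\gamma\geq1/8$, $\sum_t\eta_t=\fO(\ln T)$ and $C^2\sum_t\delta_t\leq18/T$.
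The bound with $\Omega_{\rm RFD}$ is therefore $\fO(\ln T)$, and it fails for large $N$.
Theorem~\ref{thm:regret} is unaffected, since here $D\geq T$.

\end{document}
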